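\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ph}{\varphi}
\newcommand{\kk}{\kappa}
\newcommand{\ox}{\bar x}
\newcommand{\op}{\bar p}
\newcommand{\ov}{\bar v}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\haus}{haus}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
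\numberwithin{equation}{section}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\triangle$\medskip}

\begin{document}
\begin{center}
{\bf LIPSCHITZIAN STABILITY IN THE MEAN AND OPTIMAL AVERAGED\\ EXPONENTS FOR PARAMETRIC VARIATIONAL SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} A H\"olderian fully stable solution of a parametric variational system may move like the square root of the perturbation. We determine when this loss disappears after averaging over the canonical (tilt) parameter. In finite dimensions, the mean of every smooth function of the solution is Lipschitz continuous in the basic parameter, provided that the curl of the base mapping is Lipschitz continuous. No nondegeneracy or rank condition is needed, and for monotone variational inequalities no second-order condition is needed either. In Hilbert spaces we obtain a complete answer for coercive linear bases $A$ in terms of the singular values $s_j$ of $A-A^*$. Some random tilt yields Lipschitzian stability in the mean if and only if $\sum s_j<\infty$. Some random tilt yields the exponent $(1+\theta)/2$, $0<\theta<1$, if and only if $\sum j s_j^{2/\theta}<\infty$. The square root can be improved at all if and only if $A-A^*$ is compact.\\[1ex]
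{\em 2020 Mathematics Subject Classification}. Primary 49J53; Secondary 49J40, 90C31, 47B10.\\[1ex]
{\em Key words and phrases}. Parametric variational systems, full stability, monotone variational inequalities, random tilts, trace class operators, Steiner point.}

\section{Introduction}

This paper concerns quantitative stability of the {\em parametric variational systems} (PVS)
\begin{equation}\label{pvs}
v\in f(x,p)+\partial_xg(x,p).
\end{equation}
Here the decision $x$ and the tilt $v$ belong to a Hilbert space $X$, and the basic parameter $p$ belongs to a metric space $(P,d)$. The base $f$ is differentiable in $x$, and $\partial_xg$ is the partial limiting subdifferential of an extended-real-valued potential $g$. We write $S(v,p)$ for the solution set. Indicator potentials give variational inequalities over moving sets.

The central problem for \eqref{pvs} is to obtain Lipschitz dependence of solutions on parameters. Extending the work of Levy, Poliquin and Rockafellar \cite{LPR} on local minimizers, Mordukhovich and Nghia \cite{MN2} showed that a positive-definiteness condition characterizes {\em H\"olderian full stability}; see also \cite{MN1,MNP}. This property makes solutions Lipschitz in $v$ but only H\"older of order $1/2$ in $p$, an exponent familiar from \cite{AW,Y}. Lipschitzian full stability requires in addition that $p\mapsto\gph\partial_xg(\cdot,p)$ be Lipschitz-like, which is verified in \cite{MN2} under a constant rank condition. This extra requirement fails already in Robinson's strongly convex quadratic program with a Slater point \cite{R}. See \cite{BR} for a further counterexample and \cite{MAC} for the consequences in control.

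The loss is not confined to exceptional tilts. On $X=\R$ take $f(x)=x$ and the convex potentials $x^2/2$ and $x^2/2+\delta\sin(x/\sqrt\delta)$. Their solutions differ by an amount of order $\sqrt\delta$ for most $v$. However, the difference oscillates in $v$. This suggests studying the {\em means}
\begin{equation}\label{mean}
p\mapsto\int\psi\big(S(v,p)\big)\,d\mu(v),
\end{equation}
where $\psi$ is a smooth observable and $\mu$ is a probability distribution of tilts. Such means describe expected responses to random loads and aggregate decisions of heterogeneous agents. Our goal is to decide when they are Lipschitz continuous without the extra requirement above. We prove the following.

\begin{itemize}
\item In finite dimensions H\"olderian full stability {\em implies Lipschitzian stability in the mean} whenever the curl $\nabla_xf-\nabla_xf^*$ is Lipschitz in $x$. The positive-definiteness condition of \cite{MN2} alone then characterizes Lipschitzian full stability of the locally averaged solution maps. Both facts follow from a dimension-free estimate (Theorem~\ref{main} and Corollary~\ref{cor}).
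\item In Hilbert spaces the gain is governed by the curl. For coercive linear bases we give a {\em necessary and sufficient condition for each exponent} in $(1/2,1]$. The Lipschitz rate is attainable exactly when the curl is of trace class (Theorem~\ref{char}).
\item For finite-dimensional variational inequalities that are merely monotone, the means are Lipschitz in the constraint set with respect to the Hausdorff distance, although the solutions may be discontinuous. In the strongly monotone case we also compute their directional derivatives under conic constraints (Theorems~\ref{mono} and \ref{der}).
\end{itemize}

One special case is classical. If $f$ is a gradient, then the solution is the gradient in $v$ of an optimal value function, and for linear $\psi$ one integration by parts estimates \eqref{mean}. This explains the Lipschitz continuity of the Steiner point \cite{PY} and underlies perturbed optimizers \cite{BB}. A general system \eqref{pvs} has no value function, and we replace it by the identity of Lemma~\ref{id}. In finite dimensions that identity is a relative of the Rumin differential used by Bernig and Br\"ocker \cite{BeB} and by Knoerr \cite{K} for smooth valuations on sets and on convex functions. Related H\"older estimates for normal cycles and support measures, tested against Lipschitz data, are due to Hug and Schneider \cite{HS}. Random tilts of variational inequalities are used in \cite{ADS} for a different purpose, namely to find stationary points from samples. To our knowledge, the mean stability of \eqref{pvs} and its characterization by singular values are new. We stress that our results concern means rather than individual solutions, and that the necessity statements are proved for linear bases.

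Section~2 contains preliminaries. Section~3 is self-contained and proves the basic estimate for a reduced system, which Section~4 transfers to PVS. Section~5 characterizes the attainable exponents, and Section~6 treats variational inequalities.

Throughout, $X$ is a real separable Hilbert space with closed unit ball $\B$, and $\B_r(x)$ is the closed ball of radius $r$ about $x$. We write $\iota_C$ for the indicator function of a set $C$ and $g_p:=g(\cdot,p)$. A star denotes the adjoint of an operator or the conjugate of a function. The {\em curl} of a differentiable mapping $F$ is the skew-adjoint operator $\nabla F-\nabla F^*$. Standard facts of convex and variational analysis are taken from \cite{BC,RW}.

\section{Full Stability and Preliminary Material}

Fix $\ox\in S(\ov,\op)$, and put $\hat v:=\ov-f(\ox,\op)$ and $A:=\nabla_xf(\ox,\op)$. We use the standing assumptions of \cite{MN2}.

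{\bf(A1)} Around $(\ox,\op)$ the mapping $f$ is differentiable in $x$ and Lipschitz in $p$ uniformly in $x$, and $\nabla_xf$ is continuous at $(\ox,\op)$.

{\bf(A2)} The lower semicontinuous function $g$ is parametrically continuously prox-regular at $(\ox,\op)$ for $\hat v$. That is, for some $r>0$ we have $g_p(x)\ge g_p(u)+\la\xi,x-u\ra-r\|x-u\|^2$ whenever $x$ is near $\ox$ and $(u,p,\xi)\in\gph\partial_xg$ is near $(\ox,\op,\hat v)$, and $g_p(u)\to g(\ox,\op)$ as $(u,p,\xi)\to(\ox,\op,\hat v)$ in this graph.

{\bf(A3)} There are $\ell_1>0$ and a neighborhood $W$ of $(\ox,g(\ox,\op))$ such that $\epi g_p\cap W\subset\epi g_q+\ell_1d(p,q)\B$ for all $p,q$ near $\op$.

\begin{Definition}{\bf(full stability \cite{MN2}).} The solution $\ox$ is {\sc H\"olderian fully stable} if $S$ has a single-valued localization $\vt$ around $(\ov,\op,\ox)$ that satisfies, for some $\kk,\ell>0$,
\begin{equation}\label{fs}
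\big\|v_1-v_2-2\kk[\vt(v_1,p_1)-\vt(v_2,p_2)]\big\|\le\|v_1-v_2\|+\ell\,d(p_1,p_2)^{1/2}.
\end{equation}
It is {\sc Lipschitzian fully stable} if this holds with the exponent $1$ in place of $1/2$.
\end{Definition}

After translating $x$ and $v$, subtracting $f(\ox,\op)$ from $f$, and subtracting $\la\hat v,\cdot\ra$ from $g$, we may assume that
\begin{equation}\label{norm}
\ox=\ov=\hat v=f(\ox,\op)=0.
\end{equation}
The next statement is \cite[Theorem~4.2]{MN2}. Its second part is obtained in the proof of that theorem from the results of \cite{MN1}. The symbol $\widehat D^*$ denotes the regular coderivative.

\begin{Proposition}{\bf(H\"olderian full stability and uniform growth).}\label{known} Under {\rm(A1)--(A3)}, the solution $\ox$ is H\"olderian fully stable if and only if there is $\kk_0>0$ such that
\begin{equation}\label{pd}
\la Aw,w\ra+\la z,w\ra\ge\kk_0\|w\|^2\quad\text{for all }z\in(\widehat D^*\partial g_p)(u,\xi)(w),\ w\in X,
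\end{equation}
and all $(u,p,\xi)\in\gph\partial_xg$ near $(\ox,\op,\hat v)$. In this case assume \eqref{norm} and put $h_p(x):=\frac12\la Ax,x\ra+g_p(x)$. Then $(y,p)\mapsto(\partial h_p)^{-1}(y)$ has a single-valued localization $u\colon V_0\times Q_0\to U_0$ around $(0,\op,0)$, and for some $\kk,\ell_0>0$ we have
\begin{gather}
h_p(x)\ge h_p(u(y,p))+\la y,x-u(y,p)\ra+\kk\|x-u(y,p)\|^2\quad\text{for all }x\in U_0,\label{growth}\\
\|u(y,p)-u(y',q)\|\le(2\kk)^{-1}\|y-y'\|+\ell_0d(p,q)^{1/2}.\label{uh}
\end{gather}
\end{Proposition}

In infinite dimensions a probability measure cannot be equally smooth in all directions, so we weight the directions. A {\em weight} is a compact operator $R=\sum_jr_j\la\cdot,e_j\ra e_j$ with orthonormal $e_j$ and $r_1\ge r_2\ge\dots>0$. The sum may be finite, and then $r_j:=0$ beyond the rank. For positive integers $n\le\operatorname{rank}R$, let $\Pi_n$ be the orthogonal projection onto $X_n:=\operatorname{span}\{e_1,\dots,e_n\}$.

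\begin{Definition}{\bf(weighted norms and variation).} For a mapping $\Psi$ on an open set $O\subset X$ whose values are vectors in $X$ or bounded operators on $X$, put
\[
\|\Psi\|_R:=\inf\big\{\sup\nolimits_O\|b\|+\lip b\;\big|\;\Psi(x)=Rb(x)\text{ on }O\big\}.
\]
For a Borel probability measure $\mu$ on $X$, put
\[
I_n(\mu):=\sup_z\int\dv(Rz)\,d\mu,\qquad\tau_n(\mu):=I_n(\mu)+r_1+\dots+r_n.
\]
Here $z$ runs over the $C^1$ mappings $X\to X_n\cap\B$ with bounded derivative, and $\dv(Rz)=\sum_{j\le n}r_j\partial_{e_j}\la z,e_j\ra$.
\end{Definition}

If $X=\R^n$ and $R=I$, then $\|\cdot\|_R$ is the bounded Lipschitz norm and $I_n(\mu)$ is the total variation of the gradient of $\mu$. For the uniform distribution on a ball of radius $\ve$ it equals $n/\ve$.

\begin{Lemma}{\bf(random tilts of controlled variation).}\label{noise} Let $\sigma_j>0$ and $\sigma^2:=\sum_j\sigma_j^2<\infty$. There is a probability measure $\mu$ on $\sigma\B$ such that
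\[
\tau_n(\mu)\le(\pi+\sigma)\Big(\sum_{j\le n}r_j^2/\sigma_j^2\Big)^{1/2}\quad\text{for all }n.
\]
In particular, if $\sum r_j<\infty$, then every ball carries a measure with $\sup_n\tau_n(\mu)<\infty$.
\end{Lemma}
\pf Let $\mu$ be the law of $\sum\sigma_j\xi_je_j$, where the $\xi_j$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. Integration by parts gives
\[
\int\dv(Rz)\,d\mu=\pi\,\mathbb E\sum_{j\le n}\frac{r_j}{\sigma_j}\la z,e_j\ra\tan\frac{\pi\xi_j}2,\qquad\text{where}\quad\mathbb E\tan^2\frac{\pi\xi_j}2=1.
\]
Apply the Cauchy--Schwarz inequality to this sum and to $\sum_{j\le n}\sigma_j(r_j/\sigma_j)$. For the last assertion take $\sigma_j^2=cr_j$ with $c>0$ small and translate.\eop

\section{Averaged Estimates for Reduced Systems}

Let $U$ be a closed ball and $O$ a larger open ball, both centered at the origin. We also allow $U=O=X$. Fix $\kk>0$ and a differentiable $L$-Lipschitz mapping $F\colon O\to X$ such that $F+\kk I$ is monotone, and denote its curl by $B$. Let $\K$ be the set of convex differentiable functions $k\colon X\to\R$ whose gradients are $(2\kk)^{-1}$-Lipschitz and take values in $U$. This set is convex. For $k\in\K$ we study the {\em reduced system}
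\begin{equation}\label{red}
x=\nabla k(y),\qquad y=v-F(x).
\end{equation}

\begin{Lemma}{\bf(solvability).}\label{solv} For each $v\in X$ the system \eqref{red} has a unique solution $(x(v),y(v))$, and
\begin{equation}\label{res}
\|x(v)-\nabla k(y')\|\le\kk^{-1}\|v-y'-F(\nabla k(y'))\|\quad\text{for all }y'\in X.
\end{equation}
The mappings $x(\cdot)$ and $y(\cdot)$ are Lipschitz with constants $\kk^{-1}$ and $L_1:=1+L/\kk$, respectively. The inverse of $y(\cdot)$ is $I+F\circ\nabla k$, and
\begin{equation}\label{apr}
\|y(v)\|\le L_1\big(\|v\|+\|F(0)\|+L\|\nabla k(0)\|\big).
\end{equation}
\end{Lemma}
\pf The operator $T:=(\nabla k)^{-1}$ is maximal monotone and strongly monotone with modulus $2\kk$, and its domain lies in $U$. Hence $x\mapsto(I+\lambda T)^{-1}(x-\lambda F(x)+\lambda v)$ maps $U$ into itself with Lipschitz constant $(1+2\lambda\kk+\lambda^2L^2)^{1/2}/(1+2\lambda\kk)$. This is less than $1$ for small $\lambda>0$, and the fixed point gives the solution. Strong monotonicity of $F+T$ with modulus $\kk$ yields \eqref{res} and the Lipschitz constants. Finally, $y(\cdot)$ vanishes at $F(\nabla k(0))$, which gives \eqref{apr}.\eop

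By \eqref{res}, uniformly small changes of $\nabla k$ and of $F|_U$ produce uniformly small changes of $x(\cdot)$, of the same order. In finite dimensions we may therefore mollify the data. Mollification preserves the above assumptions after a slight shrinking of $O$.

The next identity converts a change of $k$ into a derivative with respect to the tilt.

\begin{Lemma}{\bf(transport identity).}\label{id} Let $\dim X<\infty$, and let $F$, $k_0,k_1\in\K$, and $\psi\colon O\to\R$ be of class $C^\infty$. Put $h:=k_1-k_0$, and let $(x_t,y_t)$ solve \eqref{red} for $k_t:=k_0+th$, $t\in[0,1]$. Define the following functions of $v$:
\begin{equation}\label{w}
\ph_t:=\psi\circ x_t,\qquad\eta_t:=h\circ y_t,\qquad w_t:=\nabla\psi(x_t)+B(x_t)\nabla\ph_t.
\end{equation}
Then $\partial_t\ph_t=\la w_t,\nabla\eta_t\ra$.
\end{Lemma}
\pf Put $H:=\nabla^2k_t(y_t)$ and $J:=\nabla F(x_t)$. If $\xi=-HJ\xi$, then $2\kk\|\xi\|^2\le-\la J\xi,\xi\ra\le\kk\|\xi\|^2$. Thus $I+HJ$ is invertible and the solution is smooth in $(t,v)$. With $M:=\nabla x_t(v)$, differentiation of \eqref{red} gives
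\[
(I+HJ)M=H,\qquad(I+HJ)\partial_tx_t=\nabla h(y_t).
\]
Since $\nabla y_t=(I+JH)^{-1}$, we have $\nabla h(y_t)=(I+HJ^*)\nabla\eta_t=(I+HJ-HB)\nabla\eta_t$. Therefore $\partial_tx_t=(I-MB)\nabla\eta_t$. Take the inner product with $\nabla\psi(x_t)$, and use $M^*\nabla\psi(x_t)=\nabla\ph_t$ and $B^*=-B$.\eop

The field $w_t$ already contains first derivatives of the solution, and we have no control of its second derivatives. However, these enter $\dv w_t$ only through $\tr(B\nabla^2\ph_t)$, which {\em vanishes} because $B$ is skew-adjoint. All our upper estimates rest on this cancellation.

\begin{Theorem}{\bf(dimension-free averaged estimate).}\label{core} Let $R$ be a weight with $\|B\|_R<\beta$, let $k_0,k_1\in\K$ have the solution maps $x_0,x_1$, and let $\mu$ be a probability measure on $\sigma\B$. Suppose that $|k_1-k_0|\le\delta$ and $\|\nabla k_1-\nabla k_0\|\le\Delta$ on $\rho\B$, where
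\begin{equation}\label{rho}
\rho>L_1\big(\sigma+\|F(0)\|+L\max\{\|\nabla k_0(0)\|,\|\nabla k_1(0)\|\}\big).
\end{equation}
Then for every $n$ and every differentiable $\psi\colon O\to\R$ with $\|\nabla\psi\|_R<\infty$ we have
\[
\Big|\int\big[\psi(x_1(v))-\psi(x_0(v))\big]\,d\mu(v)\Big|\le C\|\nabla\psi\|_R\big(\tau_n(\mu)\,\delta+r_{n+1}\Delta\big),
\]
where $C$ depends only on $\kk,L,\beta$, and $r_1$.
\end{Theorem}
\pf By homogeneity it suffices to take $\|\nabla\psi\|_R<1$ and to prove the estimate without this factor. Skew-adjointness gives $\|B(I-\Pi_n)\|=\|(I-\Pi_n)B\|\le\beta r_{n+1}$. Hence on $O$ we have
\begin{equation}\label{split}
\begin{gathered}
\|\nabla\psi\|\le r_1,\qquad\|\nabla\psi-\Pi_n\nabla\psi\|\le r_{n+1},\qquad\|B-\Pi_nB\Pi_n\|\le2\beta r_{n+1},\\
\Pi_n\nabla\psi=Rb,\qquad\Pi_nB\Pi_n=RN,
\end{gathered}
\end{equation}
where $b(x)\in X_n$ and $N(x)X\subset X_n$, with $\sup\|b\|+\lip b\le1$ and $\sup\|N\|+\lip N\le\beta$.\smallskip

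{\bf Step 1: reduction to smooth finite-dimensional data.} Let $Z\supset X_n$ run through an increasing sequence of finite-dimensional subspaces with dense union, with orthogonal projections $\Pi_Z$. The data $k_i|_Z$, $\Pi_ZF|_Z$, and $\psi|_Z$ satisfy the assumptions of this section in $Z$. They also satisfy \eqref{rho}, \eqref{split}, and the bounds by $\delta$ and $\Delta$. Let $x_i^Z$ be the corresponding solution maps. Apply \eqref{res} in $Z$ with the tilt $\Pi_Zv$ and with $y'=\Pi_Zy_i(v)$. Since $\Pi_Z\nabla k_i(y')\to x_i(v)$, the right-hand side tends to zero, and so $x_i^Z(\Pi_Zv)\to x_i(v)$. These mappings are uniformly bounded on $\sigma\B$, so the integrals converge.

It thus suffices to work in $Z$ with the image of $\mu$ under $\Pi_Z$, for which $I_n$ is no larger. Mollification in $Z$ preserves \eqref{split} and, after a slight decrease of $\rho$, the remaining bounds. We may therefore assume the setting of Lemma~\ref{id}.\smallskip

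{\bf Step 2: integration by parts.} By \eqref{apr} and \eqref{rho}, we have $|\eta_t|\le\delta$ and $\|\nabla\eta_t\|\le L_1\Delta$ on a neighborhood of $\sigma\B$. Moreover, $\|\nabla\ph_t\|\le r_1/\kk$. Put $c:=1+2\beta r_1/\kk$ and $z:=b(x_t)+N(x_t)\nabla\ph_t$. Then \eqref{split} gives
\[
\|z\|\le c,\qquad\|w_t-Rz\|\le c\,r_{n+1}.
\]
Furthermore,
\[
\dv(Rz)=\sum_{j\le n}r_j\big\la\partial_{e_j}(b\circ x_t)+\partial_{e_j}(N\circ x_t)\nabla\ph_t,\,e_j\big\ra+\tr\big(\Pi_nB(x_t)\Pi_n\nabla^2\ph_t\big).
\]
The trace vanishes, and so $|\dv(Rz)|\le c\kk^{-1}\sum_{j\le n}r_j$. Lemma~\ref{id} can now be written as
\[
\partial_t\ph_t=\dv\big(R(\eta_tz)\big)-\eta_t\dv(Rz)+\la w_t-Rz,\nabla\eta_t\ra.
\]
After multiplication by a smooth cutoff equal to $1$ near $\sigma\B$, the field $\eta_tz$ is compactly supported and bounded by $c\delta$. Consequently
\[
\Big|\int\partial_t\ph_t\,d\mu\Big|\le c\,\delta I_n(\mu)+c\kk^{-1}\delta\sum_{j\le n}r_j+cL_1r_{n+1}\Delta.
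\]
Integration over $t\in[0,1]$ completes the proof.\eop

\section{Mean Stability in Variational Systems}

We return to \eqref{pvs} and add one assumption, which concerns only the curl of the base.\smallskip

{\bf(A4)} For some weight $R$ and some neighborhood of $\ox$, the norms $\|\nabla_xf(\cdot,p)-\nabla_xf(\cdot,p)^*\|_R$ on this neighborhood are bounded for $p$ near $\op$.\smallskip

This holds for every weight if $f(\cdot,p)$ is a gradient. In finite dimensions it holds with $R=I$ if $\nabla_xf$ is Lipschitz in $x$ uniformly in $p$.

\begin{Theorem}{\bf(mean stability of H\"olderian fully stable solutions).}\label{main} Assume {\rm(A1)--(A4)}, and let $\ox$ be H\"olderian fully stable with localization $\vt$. There are $\sigma,C>0$ and neighborhoods $O$ of $\ox$ and $Q$ of $\op$ such that
\begin{equation}\label{mainest}
\Big|\int\big[\psi(\vt(v,p))-\psi(\vt(v,q))\big]\,d\mu(v)\Big|\le C\|\nabla\psi\|_R\Big[\big(1+\tau_n(\mu)\big)d(p,q)+r_{n+1}d(p,q)^{1/2}\Big]
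\end{equation}
for all $p,q\in Q$, all $n$, all probability measures $\mu$ on $\B_\sigma(\ov)$, and all $\psi\colon O\to\R$ with $\|\nabla\psi\|_R<\infty$.

Consequently, the mean of $\psi\circ\vt$ is Lipschitz continuous on $Q$ whenever $\sup_n\tau_n(\mu)<\infty$. If $R$ is of trace class, then such measures exist in every ball about $\ov$.
\end{Theorem}
\pf Assume \eqref{norm}, and take $h_p,u,\kk,\ell_0$ from Proposition~\ref{known}. Put $F_p(x):=f(x,p)-\frac12(A+A^*)x$, so that \eqref{pvs} reads $v-F_p(x)\in\partial h_p(x)$. The mappings $F_p$ and $f(\cdot,p)$ have the same curl.

Choose an open ball $O\subset U_0$ about $0$ and a neighborhood $Q\subset Q_0$ of $\op$, both inside the neighborhoods in (A1), (A3), (A4), and the localization $\vt$, so that $\|\nabla_xf-A\|\le\kk$ on $O\times Q$. Then $F_p+\kk I$ is monotone on $O$, and $F_p(x)$ is Lipschitz in each variable with some constant $L$. Let $U$ be the closed ball with half the radius of $O$.

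By \eqref{uh} and (A2), we can choose $\rho>0$ with $\rho\B\subset V_0$ and shrink $Q$ so that
\[
u(y,p)\in\tfrac12U,\qquad\big(u(y,p),g_p(u(y,p))\big)\in W,\qquad\ell_1d(p,q)\B\subset\tfrac12U
\]
for all $y\in\rho\B$ and $p,q\in Q$. Define
\[
G_p(x):=\iota_U(x)+\sup_{y\in\rho\B}\Big\{h_p(u(y,p))+\la y,x-u(y,p)\ra+\kk\|x-u(y,p)\|^2\Big\},\qquad k_p:=G_p^*.
\]
By \eqref{growth} we have $G_p\le h_p$ on $U$, with equality at each point $u(y,p)$. The function $G_p-\kk\|\cdot\|^2$ is proper, lower semicontinuous, and convex, and hence $k_p\in\K$. For $y\in\rho\B$ the definition of $G_p$ gives $y\in\partial G_p(u(y,p))$. Thus
\begin{equation}\label{kp}
\nabla k_p(y)=u(y,p),\qquad k_p(y)=\la y,u(y,p)\ra-h_p(u(y,p))=\max_{x\in U}\{\la y,x\ra-h_p(x)\}.
\end{equation}

Let $y\in\rho\B$ and $p,q\in Q$, and write $u=u(y,p)$. By (A3) there is $(u',\alpha)\in\epi g_q$ within distance $\ell_1d(p,q)$ of $(u,g_p(u))$. Then $u'\in U$, and \eqref{kp} gives
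\[
k_q(y)\ge\la y,u'\ra-\tfrac12\la Au',u'\ra-\alpha\ge k_p(y)-\ell_2d(p,q)
\]
with $\ell_2$ independent of $y,p,q$. By symmetry and \eqref{uh} we obtain
\begin{equation}\label{kk}
|k_p-k_q|\le\ell_2d(p,q)\quad\text{and}\quad\|\nabla k_p-\nabla k_q\|\le\ell_0d(p,q)^{1/2}\quad\text{on }\rho\B.
\end{equation}

Keeping $\rho$ fixed, shrink $Q$ again and choose $\sigma>0$ so that $\vt$ is defined on $\sigma\B\times Q$ and
\[
L_1\big(\sigma+\|F_p(0)\|+L\|u(0,q)\|\big)<\rho\quad\text{for all }p,q\in Q.
\]
Let $x_{p,q}$ be the solution map of \eqref{red} for the data $(F_p,k_q)$. For $v\in\sigma\B$, relations \eqref{apr} and \eqref{kp} show that $x_{p,p}(v)\in S(v,p)\cap U$, and so $x_{p,p}(v)=\vt(v,p)$. By \eqref{res} we have $\|x_{p,q}(v)-x_{q,q}(v)\|\le\kk^{-1}Ld(p,q)$. Theorem~\ref{core} together with \eqref{kk} compares the means for $x_{p,p}$ and $x_{p,q}$. Adding the two estimates gives \eqref{mainest}. The last assertions follow by letting $n$ increase to the rank of $R$ and by Lemma~\ref{noise}.\eop

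In finite dimensions, denote by $\vt_\ve(v,p)$ the average of $\vt(\cdot,p)$ over $\B_\ve(v)$.

\begin{Corollary}{\bf(characterization of Lipschitzian full stability in the mean).}\label{cor} Let $X=\R^n$, and assume {\rm(A1)--(A4)} with $R=I$. The following are equivalent:

{\bf(i)} The positive-definiteness condition \eqref{pd} holds.

{\bf(ii)} The mapping $S$ has a continuous single-valued localization $\vt$ around $(\ov,\op,\ox)$, and there are $\kk,\ell,\ve_0>0$ such that
\begin{equation}\label{avfs}
\big\|v_1-v_2-2\kk[\vt_\ve(v_1,p_1)-\vt_\ve(v_2,p_2)]\big\|\le\|v_1-v_2\|+\frac\ell\ve\,d(p_1,p_2)
\end{equation}
for all $\ve\in(0,\ve_0]$, $v_1,v_2\in\B_{\ve_0}(\ov)$, and $p_1,p_2\in\B_{\ve_0}(\op)$.
\end{Corollary}
\pf Under (i) we have \eqref{fs}. Averaging it gives \eqref{avfs} for $p_1=p_2$. Theorem~\ref{main}, applied to the coordinate functions and the uniform measure on $\B_\ve(v)$, gives $\|\vt_\ve(v,p_1)-\vt_\ve(v,p_2)\|\le C\ve^{-1}d(p_1,p_2)$. Hence (ii) holds.

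Conversely, let $\ve\downarrow0$ in \eqref{avfs} with $p_1=p_2$. This shows that $\vt(\cdot,p)$ is $\kk^{-1}$-Lipschitz, and so $\|\vt_\ve-\vt\|\le\ve/\kk$ near $(\ov,\op)$ for small $\ve$. The choice $\ve=d(p_1,p_2)^{1/2}$ in \eqref{avfs} now yields \eqref{fs} with the constant $\ell+4$. Proposition~\ref{known} gives (i).\eop

Thus the exponent $1/2$ results from interpolating between two Lipschitz estimates. The next example shows that (A4) cannot be omitted even in the plane.

\begin{Example}{\bf(a continuous curl is not enough).} {\rm Let $b\colon\R\to[-1,1]$ be continuous and of unbounded variation on every interval. Put $f(x):=(x_1,\,x_2+\int_0^{x_1}b)$ and $g(x,p):=p(x)$. Here $P$ consists of the functions $p\in C_c^\infty(\R^2)$ with $\|\nabla^2p\|\le1/4$ and carries the uniform metric. Then (A1)--(A3) and \eqref{pd} hold at $(\ox,\ov,\op)=(0,0,0)$.

Suppose that the mean of $x_2$ is Lipschitz near $p=0$ for some smooth compactly supported density $m$ with $m(0)>0$. Differentiate it at $t=0$ along $p=th$ and substitute $v=f(x)$. This gives
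\[
\Big|\int\big(b(x_1)\partial_1h-\partial_2h\big)\,m(f(x))\,dx\Big|\le C\sup|h|\quad\text{for all }h\in C_c^\infty(\R^2).
\]
Since $m\circ f$ is of class $C^1$, the distribution $\partial_1\big(b\cdot(m\circ f)\big)$ is a finite measure. Hence $b$ has bounded variation near $0$, a contradiction.}
\end{Example}

\section{Characterizations of Averaged Exponents in Hilbert Spaces}

Let $A$ be a bounded linear operator with $\la Ax,x\ra\ge2\kk\|x\|^2$ for some $\kk>0$, and put $B:=A-A^*$. For a proper lower semicontinuous convex function $g$, let $x_g(v)$ be the unique solution of $v\in Ax+\partial g(x)$. Fix $a\in X\setminus\{0\}$. For a probability measure $\mu$ with bounded support, define the {\em modulus of mean stability}
\[
\omega_\mu(\delta):=\sup\Big\{\Big|\int\la a,x_g(v)-x_{g'}(v)\ra\,d\mu(v)\Big|\;:\;g-\delta\le g'\le g+\delta\Big\}.
\]
For such $g$ and $g'$, adding the two subgradient inequalities gives
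\begin{equation}\label{half}
\kk\|x_g(v)-x_{g'}(v)\|^2\le\delta.
\end{equation}
Hence $\omega_\mu(\delta)=O(\sqrt\delta)$ for every $\mu$. When $B$ is compact, let $s_1\ge s_2\ge\dots$ be its singular values.

\begin{Theorem}{\bf(characterization of the attainable rates).}\label{char} Call a rate as $\delta\downarrow0$ {\sc attainable} if $\omega_\mu$ has this rate for some probability measure $\mu$ with bounded support. Then:

{\bf(i)} The rate $O(\delta)$ is attainable if and only if $B$ is compact and $\sum_js_j<\infty$.

{\bf(ii)} For $0<\theta<1$, the rate $O(\delta^{(1+\theta)/2})$ is attainable if and only if $B$ is compact and $\sum_jj\,s_j^{2/\theta}<\infty$.

{\bf(iii)} The rate $o(\sqrt\delta)$ is attainable if and only if $B$ is compact.
\end{Theorem}

The main task is a lower bound that is valid for every $\mu$. We use only the smooth potentials $\frac12\|\cdot\|^2+h$ with $h$ bounded and $\|\nabla^2h\|\le1/2$. With $h$ as the parameter and the uniform metric, they form a H\"olderian fully stable PVS satisfying (A1)--(A3). The obstruction therefore occurs within the framework of \cite{MN2}.

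Put $M:=(A+I)^{-1}$, so that $\|M\|\le1$, and let
\begin{equation}\label{K}
K:=\tfrac12(M-M^*)=-\tfrac12MBM^*.
\end{equation}
Rescale $a$ so that $e:=M^*a$ is a unit vector. We write $\|\cdot\|_1$ for the trace norm.

\begin{Lemma}{\bf(lower bound for arbitrary random tilts).}\label{low} There are absolute constants $\gamma_0,C_0>0$ with the following property. Let $E$ be a subspace of finite dimension $n\ge2$ orthogonal to $e$ and $Ke$. Let $\Pi$ be the orthogonal projection onto $E$, and put $K_E:=\Pi K|_E$. If $\rho>0$ satisfies $\mu\{v:\|\Pi Mv\|\le\rho\}\ge1/2$, then
\begin{equation}\label{lowest}
\omega_\mu(\gamma\ve^2)\ge\frac{\gamma^2\ve^2}\rho\Big(\frac{\|K_E\|_1}{128}-C_0\gamma\,\frac{n^2\ve}\rho\,\|K_E\|\Big)\quad\text{for }0<\gamma\le\gamma_0,\ 0<\ve\le\frac\rho n.
\end{equation}
\end{Lemma}
\pf We place a plane wave on each cell of a randomly translated partition of $E$. The use of partitions with thin boundary layers is borrowed from metric geometry; cf.\ \cite{LN}. Put $\lambda:=n/\rho$, so that $\lambda\ve\le1$. All constants implied by $O(\cdot)$ in this proof are absolute, and $\gamma_0$ is taken small enough for each step.\smallskip

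{\bf Step 1: the potentials.} Identify $E$ with $\R^n$. Lift a maximal $\rho$-separated subset of the torus $E/4\rho\mathbb Z^n$ to a periodic set $\Gamma\subset E$, and let $D:=[0,4\rho)^n$. The Voronoi cell $V_c$ of $c\in\Gamma$ is convex and satisfies $\B_{\rho/2}(c)\subset V_c\subset\B_\rho(c)$, with balls taken in $E$. The set $V_c':=c+(1-1/n)(V_c-c)$ has at least a quarter of the volume of $V_c$, and $V_c'+(2\lambda)^{-1}\B\subset V_c$.

The gradient of the squared distance to a convex set is $2$-Lipschitz. Hence a slight mollification of $\big(1-16\lambda^2\operatorname{dist}^2(\cdot,V_c')\big)_+^2$ gives a periodic family of smooth functions $\chi_c\colon E\to[0,1]$ with
\begin{equation}\label{chi}
\supp\chi_c\subset\operatorname{int}V_c,\quad\|\nabla\chi_c\|=O(\lambda),\quad\|\nabla^2\chi_c\|=O(\lambda^2),\quad\int\chi_c^2\ge\frac{\vol V_c}{16}.
\end{equation}

By polar decomposition there is an orthogonal operator $J$ on $E$ such that $K_EJ$ is symmetric and positive semidefinite, with trace $\|K_E\|_1$. Put $\Phi(z):=z/\max\{2\rho,\|z\|\}$ for $z\in E$. This mapping is Lipschitz, and its Jacobian is symmetric and positive semidefinite almost everywhere. For $t\in D$ and $\alpha\in\R/2\pi\mathbb Z$ define
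\[
h_{t,\alpha}(x):=\gamma\ve^2\sum_{c\in\Gamma}\chi_c(\Pi x-t)\cos\big(\alpha+\ve^{-1}\la\nu_{c,t},x\ra\big),\qquad\nu_{c,t}:=e+J\Phi(c+t).
\]
The terms have disjoint supports, and $\|\nu_{c,t}\|\le2$. Thus $|h_{t,\alpha}|\le\gamma\ve^2$ and $\|\nabla^2h_{t,\alpha}\|=O(\gamma)\le1/2$. The solution for the potential $\frac12\|\cdot\|^2$ is $x^\circ:=Mv$. The solution for the convex potential $\frac12\|\cdot\|^2+h_{t,\alpha}$ is the unique $x$ with
\begin{equation}\label{fix}
x=x^\circ-M\nabla h_{t,\alpha}(x).
\end{equation}

{\bf Step 2: averaging over the phase.} Fix $v$ and $t$, and choose $c$ with $\Pi x^\circ-t\in V_c$. Solve \eqref{fix} with only the term indexed by $c$ retained. Then either $x=x^\circ$ or $\Pi x-t\in\supp\chi_c$. In both cases $\Pi x-t\in V_c$, where the other terms have zero gradient. They can therefore be discarded.

Write $\chi(x):=\chi_c(\Pi x-t)$, $\nu:=\nu_{c,t}$, and $\beta:=\alpha+\ve^{-1}\la\nu,x\ra$. Then \eqref{fix} becomes
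\begin{equation}\label{loop}
x=x^\circ-Mu,\quad u=\xi\nu+\zeta,\quad\xi:=-\gamma\ve\chi(x)\sin\beta,\quad\zeta:=\gamma\ve^2\cos\beta\,\nabla\chi(x)\in E.
\end{equation}
We take $\beta$ as the independent variable and denote derivatives in $\beta$ by primes. For fixed $\beta$, \eqref{loop} is a fixed point equation for $x$ with contraction constant $O(\gamma)$. It defines a smooth $2\pi$-periodic curve $x(\beta)$ with $\|x-x^\circ\|+\|x'\|=O(\gamma\ve)$. The function $\alpha(\beta):=\beta-\ve^{-1}\la\nu,x(\beta)\ra$ has derivative $1+O(\gamma)>0$. It is thus a diffeomorphism of the circle, and $x(\beta)$ solves \eqref{fix} for the phase $\alpha(\beta)$.

Since $e\perp E$, we have $\la a,x-x^\circ\ra=-\la e,u\ra=-\xi$. Along the closed curve, the differential of $h_{t,\alpha}(x)$ is $\ve\xi\,d\alpha+\la u,dx\ra$. Its integral vanishes, and so
\[
\ve\oint\la a,x-x^\circ\ra\,d\alpha=\oint\la u,dx\ra=-\oint\la u,M\,du\ra=-\oint\la u,K\,du\ra.
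\]
The last equality holds because the symmetric part of $M$ contributes an exact differential. Using $\la\nu,K\nu\ra=0$ and $Ke\perp E$, and integrating by parts, we get
\begin{equation}\label{area}
\oint\la u,K\,du\ra=\int_0^{2\pi}\Big(2\xi'\la\zeta,K_EJ\Phi(c+t)\ra+\la\zeta,K_E\zeta'\ra\Big)d\beta.
\end{equation}
Let $\xi_0$ and $\zeta_0$ be defined as in \eqref{loop} with $x^\circ$ in place of $x$. By \eqref{chi} and the bounds on $x-x^\circ$ and $x'$,
\begin{gather*}
|\xi'|+|\xi_0'|=O(\gamma\ve),\qquad\|\zeta\|+\|\zeta'\|+\|\zeta_0\|+\|\zeta_0'\|=O(\gamma\ve^2\lambda),\\
|\xi'-\xi_0'|=O(\gamma^2\ve^2\lambda),\qquad\|\zeta-\zeta_0\|+\|\zeta'-\zeta_0'\|=O(\gamma^2\ve^3\lambda^2).
\end{gather*}
Replacing $(\xi,\zeta)$ by $(\xi_0,\zeta_0)$ in \eqref{area} therefore causes an error $O(\gamma^3\ve^4\lambda^2\|K_E\|)$. After this replacement the second term vanishes, because $\zeta_0$ and $\zeta_0'$ are parallel. The first term integrates to $-\pi\gamma^2\ve^3\la\nabla(\chi^2)(x^\circ),K_EJ\Phi(c+t)\ra$. With $z:=\Pi Mv$ we conclude that
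\begin{equation}\label{drift}
\frac1{2\pi}\oint\la a,x-x^\circ\ra\,d\alpha=\frac{\gamma^2\ve^2}2\,G(z,t)+O\big(\gamma^3\ve^3\lambda^2\|K_E\|\big),
\end{equation}
where
\[
G(z,t):=\sum_{c\in\Gamma}\big\la\nabla(\chi_c^2)(z-t),K_EJ\Phi(c+t)\big\ra.
\]

{\bf Step 3: averaging over translations.} Periodicity of the family $\chi_c$ and integration by parts give
\[
\int_DG(z,t)\,dt=\sum_{c\in\Gamma\cap D}\int_E\chi_c^2(z-t)\,\tr\big(K_EJ\,\nabla\Phi(c+t)\big)\,dt.
\]
The trace is nonnegative, being the trace of a product of two positive semidefinite operators. If $\|z\|\le\rho$ and $\chi_c(z-t)\ne0$, then $\|c+t\|<2\rho$ and the trace equals $\|K_E\|_1/(2\rho)$. By \eqref{chi}, the average of $G(z,\cdot)$ over $D$ is thus at least $\|K_E\|_1/(32\rho)$ when $\|z\|\le\rho$, and it is nonnegative for all $z$.

Now integrate \eqref{drift} over $t$ and $v$. The average over $(t,\alpha)$ of $\int\la a,x-x^\circ\ra\,d\mu$ is at least the right-hand side of \eqref{lowest}. For each $(t,\alpha)$ this integral is at most $\omega_\mu(\gamma\ve^2)$, which proves the lemma.\eop

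\noindent{\bf Proof of Theorem~\ref{char}.} We first note an elementary fact. For a nonincreasing null sequence $(t_j)$ and $i\in\mathbb Z$, let $n_i$ be the number of terms in the block $(2^{-i-1},2^{-i}]$, and put $\bar n_i:=\sum_{l\le i}n_l$. Then
\begin{equation}\label{blocks}
\sum_jj\,t_j^{2/\theta}<\infty\iff\sum_i\big(2^{-i/\theta}n_i\big)^2<\infty.
\end{equation}
Indeed, the sum of the indices in the $i$th block lies between $n_i^2/2$ and $\bar n_i^2$. Moreover, $(2^{-i/\theta}\bar n_i)$ is the convolution of $(2^{-i/\theta}n_i)$ with a summable geometric sequence.\smallskip

{\bf Sufficiency.} Let $B$ be compact, and take the weight $R:=(BB^*+\la\cdot,a\ra a)^{1/2}$. The min-max principle gives $r_{j+1}\le s_j$. By the factorization lemma of Douglas \cite{D}, the inequality $TT^*\le R^2$ implies $T=RN$ with $\|N\|\le1$. Hence $\|B\|_R\le1$ and $\|a\|_R\le1$.

Apply Theorem~\ref{core} with $U=O=X$, $F=A-2\kk I$, $k_0=(g+\kk\|\cdot\|^2)^*$, and $k_1=(g'+\kk\|\cdot\|^2)^*$. On all of $X$ we have $|k_1-k_0|\le\delta$, and \eqref{half} for the base $2\kk I$ gives $\|\nabla k_1-\nabla k_0\|\le\sqrt{\delta/\kk}$. For the measures of Lemma~\ref{noise} we obtain
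\begin{equation}\label{up}
\omega_\mu(\delta)\le C\Big[\delta\Big(\sum_{j\le n}r_j^2/\sigma_j^2\Big)^{1/2}+r_{n+1}\sqrt\delta\Big]\quad\text{for all }n.
\end{equation}
In case (iii), any square-summable sequence $\sigma_j>0$ gives $\limsup_{\delta\downarrow0}\omega_\mu(\delta)/\sqrt\delta\le C\inf_nr_{n+1}=0$. In case (i), take $\sigma_j^2=r_j$.

In case (ii), form the blocks of $(r_j)$ and put $\sigma_j^2:=n_i2^{-2i/\theta}$ on the $i$th block. These numbers are summable by \eqref{blocks}. With $n=\bar n_i$, the sum in \eqref{up} is at most $\sum_{l\le i}2^{2l(1/\theta-1)}$. Therefore
\[
\omega_\mu(\delta)\le C'\big(2^{i(1/\theta-1)}\delta+2^{-i}\sqrt\delta\big).
\]
Choosing $i$ with $2^{-i-1}<\delta^{\theta/2}\le2^{-i}$ gives the required rate.\smallskip

{\bf Necessity.} Let $K'$ be the compression of $K$ to $\{e,Ke\}^\perp$. It is skew-adjoint and differs from $K$ by an operator of finite rank. Since $M$ in \eqref{K} is invertible, it suffices to prove each of the three conditions for $K'$ in place of $B$. Fix $\mu$, and fix $\rho_0>0$ with $\|Mv\|\le\rho_0$ on its support.

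Suppose that $K'$ is not compact. Then $\|K'x\|\ge b\|x\|$ on an infinite-dimensional subspace of $\{e,Ke\}^\perp$ for some $b>0$. Take an $l$-dimensional subspace $Y$ of it, and put $E:=Y+K'Y$. Then $l\le n\le2l$, and $K_E$ agrees with $K'$ on $Y$. Hence $\|K_E\|_1\ge lb\ge nb/2$, while $\|K_E\|\le1$. Fix $\gamma\le\gamma_0$ with $C_0\gamma\le b/512$, and apply \eqref{lowest} with $\rho=\rho_0$ and $\ve=\rho_0/n$. This gives $\omega_\mu(\gamma\ve^2)\ge\gamma^2b\,\ve/512$. Letting $l\to\infty$ shows that $\omega_\mu$ is not $o(\sqrt\delta)$. This proves (iii), as well as the compactness in (i) and (ii).

If $\omega_\mu(\delta)\le C\delta$ for small $\delta$, then take $\gamma=\gamma_0$ and $\rho=\rho_0$ in \eqref{lowest}, divide by $\ve^2$, and let $\ve\downarrow0$. We get $\|K_E\|_1\le128C\rho_0/\gamma_0$ for every admissible $E$. Taking for $E$ the finite-dimensional spectral subspaces of $|K'|$, which are invariant under $K'$, proves (i).

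Finally, suppose that $\omega_\mu(\delta)\le C\delta^{(1+\theta)/2}$ for small $\delta$. For $i\ge0$ let $E_i$ be the spectral subspace of $|K'|$ for $(2^{-i-1},2^{-i}]$, with dimension $n_i$ and projection $\Pi_{E_i}$. The number $n_i$ is even, and we have $\|K_{E_i}\|\le2^{-i}$ and $\|K_{E_i}\|_1\ge2^{-i-1}n_i$. Put
\[
\rho_i^2:=4^{-i}+2\int\|\Pi_{E_i}Mv\|^2\,d\mu(v).
\]
Then $\sum\rho_i^2<\infty$ by orthogonality, and $\rho_i$ is admissible in Lemma~\ref{low} by Chebyshev's inequality. Fix $\gamma\le\gamma_0$ with $C_0\gamma\le1/512$. If $n_i>0$, then \eqref{lowest} with $\ve_i:=\rho_i/n_i$ gives
\[
\gamma^2\,2^{-i}\ve_i/512\le\omega_\mu(\gamma\ve_i^2)\le C'\ve_i^{1+\theta}\quad\text{for large }i.
\]
Hence $2^{-i/\theta}n_i\le C''\rho_i$ for large $i$, and \eqref{blocks} proves (ii).\eop

\begin{Example}{\bf(convection and diffusion).} {\rm Let $X=H^1(\R^N/2\pi\mathbb Z^N)$, and define $A$ by
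\[
\la Ax,y\ra=\int\big(\nabla x\cdot\nabla y+xy+c\,(\partial_1x)\,y\big).
\]
For $c=0$ the Lipschitz rate is attainable. For $c\ne0$ the singular values of $B$ are $2|ck_1|/(1+|k|^2)$, $k\in\mathbb Z^N$, so that $s_j\asymp j^{-1/N}$. The attainable exponents are then exactly those smaller than $\frac12+\frac1{2N}$, however weak the convection is.}
\end{Example}

\section{Mean Stability in Parametric Variational Inequalities}

In this section $X=\R^n$, and $U\subset O$ are bounded balls as in Section~3. The base $f\colon O\to\R^n$ is monotone, Lipschitz, and of class $C^1$, and its curl $B$ is Lipschitz. The observable $\psi\colon O\to\R$ has a Lipschitz gradient, and $m$ is a compactly supported Lipschitz probability density. For a nonempty closed convex set $C\subset U$ consider the variational inequality
\begin{equation}\label{vi}
v\in f(x)+N_C(x).
\end{equation}
Its solution map is maximal monotone with domain $\R^n$, so the solution $x_C(v)$ is unique for almost every $v$ \cite[Theorem~12.66]{RW}. We do not assume strong monotonicity, and $x_C(v)$ may be discontinuous in both $v$ and $C$.

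\begin{Theorem}{\bf(mean stability without second-order conditions).}\label{mono} There is $\ell>0$ such that all nonempty closed convex sets $C_0,C_1\subset U$ satisfy
\[
\Big|\int\big[\psi(x_{C_1}(v))-\psi(x_{C_0}(v))\big]m(v)\,dv\Big|\le\ell\,\haus(C_0,C_1),
\]
where $\haus$ denotes the Hausdorff distance.
\end{Theorem}
\pf For $\kk\in(0,1]$ put $k_i:=(\iota_{C_i}+\kk\|\cdot\|^2)^*$ and $F:=f$. Then \eqref{red} is the variational inequality with base $f+2\kk I$. Mollify $k_0,k_1,F$, and $\psi$. The constants $c_1,c_2$ below do not depend on $\kk$, the sets, or the mollification.

For $v\in\supp m$ the points $y_t(v)=v-F(x_t(v))$ stay in a fixed bounded set. For such $y$ the functions $\la y,\cdot\ra-\kk\|\cdot\|^2$ are uniformly Lipschitz on $U$. Hence $|\eta_t|\le c_1\haus(C_0,C_1)$ on $\supp m$. Lemma~\ref{id} gives
\begin{equation}\label{ibp}
\int(\ph_1-\ph_0)\,m\,dv=-\int_0^1\!\!\int\eta_t\,\dv(mw_t)\,dv\,dt.
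\end{equation}
Put $M:=\nabla x_t(v)$. Since $B_{ij}=-B_{ji}$, we have
\begin{equation}\label{divw}
\dv w_t=\tr(\nabla^2\psi\,M)+\frac12\sum_{i,j,k,l}\partial_kB_{ij}\,\partial_l\psi\,(M_{ki}M_{lj}-M_{kj}M_{li}),
\end{equation}
where the derivatives of $B$ and $\psi$ are evaluated at $x_t(v)$.

The mapping $x_t$ is monotone, and so $\|(I+M)\xi\|\ge\max\{\|\xi\|,\|M\xi\|\}$ for all $\xi$. Each singular value of $I+M$ is therefore at least $1$ and at least the corresponding singular value of $M$. It follows that $\det(I+M)$ bounds $1$, $\|M\|$, and the absolute values of all minors of $M$ of order two. Thus $|\dv(mw_t)|\le c_2\det(I+M)$. Since $v\mapsto v+x_t(v)$ is injective,
\[
\int_{\supp m}\det(I+M)\,dv\le\vol(\supp m+U).
\]
Hence \eqref{ibp} is bounded in absolute value by $c_1c_2\vol(\supp m+U)\haus(C_0,C_1)$.

Remove the mollification by \eqref{res}, and then let $\kk\downarrow0$. Every cluster point of the regularized solutions solves \eqref{vi}, so they converge to $x_{C_i}(v)$ for almost every $v$. Dominated convergence completes the proof.\eop

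For $f=0$, radial $m$, and linear $\psi$, this is the Lipschitz continuity of the Steiner point. The theorem also applies to quasi-variational inequalities coupled through an aggregate $p=\int\psi(x_{C(p)}(v))m(v)\,dv\in\R^l$. If the sets $C(p)\subset U$ depend on $p\in\R^l$ with a small enough Hausdorff--Lipschitz constant, then the contraction principle gives a unique equilibrium aggregate. No Lipschitz dependence of the projections onto $C(p)$ is required.

We conclude with a sensitivity formula for the sets
\[
C(p):=\{x\in\R^n\mid\Phi(x,p)\in\Theta\}\subset U,\qquad p\in\R^l\text{ near }\op.
\]
Here $\Theta$ is an arbitrary closed convex cone in a Euclidean space, and $\Phi$ is of class $C^1$. We assume that $\Phi$ is convex in $x$ in the sense that $\Phi((1-t)x+tx',p)-(1-t)\Phi(x,p)-t\Phi(x',p)\in\Theta$ for $t\in[0,1]$. We also assume the Slater condition $\Phi(\hat x,\op)\in\operatorname{int}\Theta$ for some $\hat x$. For a given tilt, the solution need not be directionally differentiable in $p$ even if $f=I$; see \cite{S}.

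\begin{Theorem}{\bf(directional derivatives of the means).}\label{der} Let $f$ in addition be strongly monotone. Put $x:=x_{C(\op)}$ and $w:=\nabla\psi(x)+B(x)\nabla(\psi\circ x)$, and let
\[
\Lambda(v):=\big\{\lambda\in N_\Theta(\Phi(x(v),\op))\;\big|\;v=f(x(v))+\nabla_x\Phi(x(v),\op)^*\lambda\big\}.
\]
Then the distribution $\dv(mw)$ belongs to $L^\infty(\R^n)$, and for every $q\in\R^l$ we have
\[
\frac d{ds}\Big|_{s=0^+}\int\psi\big(x_{C(\op+sq)}(v)\big)m(v)\,dv=\int\max_{\lambda\in\Lambda(v)}\big\la\lambda,\nabla_p\Phi(x(v),\op)q\big\ra\,\dv(mw)(v)\,dv.
\]
\end{Theorem}
\pf Let $2\kk$ be a modulus of strong monotonicity. Put $F:=f-2\kk I$ and $k^s:=(\iota_{C(\op+sq)}+\kk\|\cdot\|^2)^*$. Taking convex combinations with $\hat x$ shows that $\haus(C(\op+sq),C(\op))=O(s)$. Hence the quotients $(k^s-k^0)/s$ are locally uniformly bounded.

The number $-k^s(y)$ is the minimum of $\kk\|\cdot\|^2-\la y,\cdot\ra$ over $C(\op+sq)$. For a convex program with $C^1$ data, a Slater point, uniformly bounded feasible sets, and a unique solution, the directional derivative of the optimal value is the maximum over the multipliers of the parameter derivative of the Lagrangian. This is Gol'shtein's theorem \cite[Theorem~4.24]{BS}. At $y=y(v):=v-F(x(v))$ the multiplier set is $\Lambda(v)$. Thus $(k^s-k^0)/s$ converges pointwise to a function $\dot k$ with
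\[
\dot k(y(v))=-\max_{\lambda\in\Lambda(v)}\la\lambda,\nabla_p\Phi(x(v),\op)q\ra.
\]

Mollify $k^0,k^s,F$, and $\psi$ at the scale $s^2$. This changes these data and, by \eqref{res}, the two means by $O(s^2)$. Apply \eqref{ibp} to the mollified data, divide by $s$, and let $s\downarrow0$ with $t$ fixed.

The mappings $x_t$ and $y_t$ converge locally uniformly to $x$ and $y$, and the $y_t$ are uniformly bi-Lipschitz by Lemma~\ref{solv}. A change of variables shows that $\eta_t/s-\dot k\circ y_t\to0$ in $L^1_{\rm loc}$. Approximating $\dot k$ in $L^1_{\rm loc}$ by continuous functions shows in the same way that $\dot k\circ y_t\to\dot k\circ y$ in $L^1_{\rm loc}$.

The bounded gradients $\nabla\ph_t$ converge weakly$^*$ to $\nabla(\psi\circ x)$, and so $w_t\to w$ weakly$^*$. By \eqref{divw} and $\|\nabla x_t\|\le\kk^{-1}$, the functions $\dv(mw_t)$ are uniformly bounded. They therefore converge weakly$^*$ in $L^\infty$ to $\dv(mw)$, and they are supported in $\supp m$. Hence the inner integral in \eqref{ibp}, divided by $s$, tends to $\int(\dot k\circ y)\dv(mw)\,dv$. Dominated convergence in $t$ gives the formula.\eop

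\end{document}
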